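# Sharp limits on causal emergence for autonomous features of Gaussian random walkers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The centre of mass of $N$ independent random walkers passes the causal emergence test $\Psi>0$, an effect that Liardi *et al.* attributed to its statistical autonomy. We determine how large this effect can be. We consider their chain of Gaussian walkers, with restoring constant $\theta\ge0$ and coupling $\gamma\ge0$ satisfying $\theta+4\gamma<1$. We allow any feature, possibly nonlinear or noisy, that acts in the same way on the standardised normal modes at two fixed times, and call it autonomous if the microstate adds nothing to its prediction of itself. Among autonomous features, the supremum of $\Psi$ is $\mathcal I-\ln N+O(1)$, where $\mathcal I=\Theta(N)$ is the time-delayed mutual information of the entire chain. One explicit feature achieves this for all these couplings. Every autonomous feature also obeys $\Psi\le CN^2\Gamma$, where $\Gamma$ is the causal decoupling index, and this is sharp up to the constant. Without autonomy, a logarithmic gap to $\mathcal I$ is still necessary. For uncoupled walkers with lag correlation $\rho$, its coefficient lies between $\rho$ and $(1+\rho^2)/2$, so their most emergent features are not autonomous when $N$ is large.

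## I. Introduction

Information theory offers two ways of saying that a macroscopic variable has a life of its own. The first compares the whole with its parts: the criterion $\Psi$ of Rosas, Mediano *et al.* [1] is positive when the variable predicts itself better than the components do, one at a time and summed. The second asks for autonomy, meaning that the microscopic state does not improve the variable's prediction of itself [2,3].

Liardi *et al.* [4] brought these ideas together in a chain of Gaussian random walkers. They found that the centre of mass has $\Psi>0$ even without interactions, and that its decoupling index $\Gamma$ tends to zero as the chain grows. They suggested that both facts reflect its autonomy. Their analysis of long chains concerns one feature, is first order in the coupling, and gives a value of $\Psi$ of order one. Later work evaluated this feature at finite coupling [5] and corrected $\Psi$ for redundancy [6].

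These results leave open how much emergence autonomy can account for. The question has practical weight, because $\Psi$ is also maximised to discover macroscopic variables [7], and the value reached by such a search is hard to interpret without knowing the optimum.

Here we find the optimum over autonomous features, up to an additive constant, for every chain with $\theta+4\gamma<1$. It equals the whole predictive information of the chain minus $\ln N$. We also show that a nontrivial autonomous feature cannot be exactly decoupled, and we bound what can be gained by giving up autonomy. Throughout, the two observation times are fixed, and features act identically on the standardised modes at both.

Section II presents the main idea for uncoupled walkers, and Sec. III defines the model. Section IV states the results, and Sec. V discusses their meaning and their relation to earlier work. The proofs are in the appendices.

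## II. A simple example

Take $N$ free, independent walkers started at the origin and observed at times $t<t'$, and put $\tau=t'/t$. The information shared by the two configurations is
$$
\mathcal I=\frac N2\ln\frac{\tau}{\tau-1}.
$$
The full configuration has $\Psi=0$, since this information is the sum of the contributions of the walkers. The centre of mass has $\Psi\to\frac12\left[\ln\frac{\tau}{\tau-1}-\frac1\tau\right]$ as $N\to\infty$ [4].

Now record the configuration *up to a cyclic relabelling of the walkers*. This feature is autonomous, because relabelling commutes with the dynamics. It hides one of $N$ possibilities, so it loses at most $\ln N$ nats of predictive information. Yet it says very little about any given walker, which could be at any of the $N$ recorded positions. Appendix B shows that
$$
\Psi\ \ge\ \mathcal I-\ln N-\frac1{\tau-1}. \tag{1}
$$
For $N=512$, $t=2$ and $t'=3$, we have $\mathcal I\approx281.2$ nats. The centre of mass scores about $0.22$, whereas this feature scores more than $273$.

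The springs of an open chain destroy the cyclic symmetry, so coupled walkers need a different construction. We must also ask whether a better feature could avoid the term $\ln N$.

## III. Model

The displacements of the walkers obey
$$
\boldsymbol\Delta(s+1)=M\boldsymbol\Delta(s)+\boldsymbol\eta(s), \tag{2}
$$
with independent noises $\boldsymbol\eta(s)\sim\mathcal N(0,\sigma^2\mathbb 1)$. We allow any symmetric matrix $M$ whose eigenvalues $\lambda_k$ lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,1]$, and write $u_k$ for orthonormal eigenvectors. The system either starts from $\boldsymbol\Delta(0)=0$ or, if $\lambda_+<1$, may be stationary. The times $1\le t<t'$ are fixed.

These assumptions hold in every theorem below. The symbols $c,C$ denote positive constants that depend only on $\lambda_\pm,t,t'$ and may change between occurrences.

The *chain* of Ref. [4] has
$$
\lambda_k=1-\theta-4\gamma\sin^2\frac{\pi(k-1)}{2N},\qquad
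u_k(j)=\sqrt{\frac{2-\delta_{k1}}N}\cos\frac{\pi(k-1)(j-\frac12)}N, \tag{3}
$$
and we take $\theta,\gamma\ge0$ with $\theta+4\gamma<1$.

Let $Z_k$ and $Z'_k$ be the mode amplitudes $\langle u_k,\boldsymbol\Delta\rangle$ at times $t$ and $t'$, scaled to unit variance. The pairs $(Z_k,Z_k')$ are independent, with correlations
$$
\rho_k=\lambda_k^{t'-t}\sqrt{v_k(t)/v_k(t')},\qquad v_k(s)=\sigma^2\sum_{0\le n<s}\lambda_k^{2n},
$$
where the sum runs to infinity in the stationary case. Each $\rho_k$ is a strictly increasing function of $\lambda_k$ and lies in a fixed interval $[\rho_-,\rho_+]\subset(0,1)$. For $\gamma=0$ they share one value $\rho$, with $\rho^2=1/\tau$ for free walkers. The time-delayed mutual information is
$$
\mathcal I=I(Z;Z')=-\tfrac12\sum_k\ln(1-\rho_k^2). \tag{4}
$$

A *feature* is a channel from $\mathbb R^N$ to a standard Borel space. Applying it independently to $Z$ and $Z'$ gives $V$ and $V'$. In the stationary case this covers every time-independent function of the positions, with or without observation noise. In the transient case it allows for the known spreading of each mode. The centre of mass is the feature $V=Z_1$.

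Write $X_j,X_j'$ for the standardised positions of walker $j$ at the two times. The indices of Ref. [1] are
$$
\Psi(V)=I(V;V')-\sum_jI(X_j;V'),\qquad \Gamma(V)=\max_jI(V;X_j').
$$
The condition $\Psi>0$ certifies causal emergence. Together with $\Gamma=0$, it certifies causal decoupling.

We call $V$ *autonomous* if $I(Z;V'|V)=0$. This is information closure at the given lag, and the centre of mass satisfies it. We call $V$ *trivial* if it is independent of $Z$.

By the chain rule, the *deficit* $D=\mathcal I-\Psi$ is a sum of three nonnegative terms:
$$
D(V)=\underbrace{I(Z;Z'|V')}_{\text{discarded information}}+\underbrace{I(Z;V'|V)}_{\text{lack of autonomy}}+\underbrace{\sum_jI(X_j;V')}_{\text{leakage to walkers}}. \tag{5}
$$
Every noiseless linear feature has $D\ge cN$ (App. A), so we turn to nonlinear ones.

## IV. Results

### A. An autonomous feature with extensive emergence

Reversing the sign of a normal mode is a symmetry of Eq. (2) at any coupling. We use a small group of such reversals, given by the rows of a Hadamard matrix.

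For $1\le d\le N$, let $m$ be the smallest power of two exceeding $d$. Write $a\cdot k$ for the scalar product of the binary expansions of $a$ and $k$. Define $V_d$ to be the unordered set
$$
V_d=\Big\{\big((-1)^{a\cdot k}Z_k\big)_{k=1}^d\ :\ 0\le a<m\Big\}. \tag{6}
$$
Rescaling the amplitudes does not change the information in this set. On the chain, $V_d$ is therefore equivalent to a single function of the positions, independent of $\theta$, $\gamma$ and time.

The leakage of this feature is controlled by the summed inverse participation ratio of the modes,
$$
\Lambda=\sum_{j,k}u_k(j)^4\in[1,N].
$$
Equation (3) gives $\Lambda\le2$ for the chain.

**Theorem 1.** *The feature $V_N$ is autonomous, and*
$$
\Psi(V_N)\ \ge\ \mathcal I-\ln(2N)-C\Lambda. \tag{7}
$$

The proof (App. B) uses the fact that the signs in a random row are unbiased and pairwise independent.

### B. Optimality among autonomous features

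**Theorem 2.** *Every autonomous feature satisfies*
$$
\Psi(V)\ \le\ \mathcal I-\ln N+C. \tag{8}
$$
*If the eigenvalues of $M$ are distinct, it also satisfies $\Psi(V)\le\mathcal I-c\Lambda$.*

For the chain, Theorems 1 and 2 give our main result:
$$
\boxed{\ \sup_{V\ \text{autonomous}}\Psi(V)=\mathcal I-\ln N+O(1).\ } \tag{9}
$$
For a general $M$ with distinct eigenvalues, they show that the smallest autonomous deficit is $\Theta(\ln N+\Lambda)$. It is logarithmic for fully extended modes and linear in $N$ for localised ones.

The idea behind Eq. (8) is as follows (Apps. C and D). Conditioning on an autonomous feature maps nonnegative quadratics to nonnegative quadratics. This forces a feature that says little about the squared positions of single walkers to say little about the products of pairs. Two configurations drawn independently with the same value of the feature then have a small overlap, except with probability of order $1/N$. The past configuration can tell them apart, and so about $\ln N$ nats must have been discarded.

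### C. Autonomy and causal decoupling

The centre of mass has $\Gamma>0$ at every finite $N$. No nontrivial autonomous feature avoids this.

**Theorem 3.** *Every autonomous feature satisfies*
$$
I(V;V')\le CN\sum_jI(X_j;V')\qquad\text{and}\qquad \Psi(V)\le I(V;V')\le CN^2\,\Gamma(V). \tag{10}
$$
*An autonomous feature with $\Gamma=0$ is trivial. On the chain, the second bound is sharp up to constants: for $C\le d\le N$,*
$$
\Psi(V_d)\ge cd,\qquad \Gamma(V_d)\le Cd/N^2. \tag{11}
$$

This has a consequence for the higher-order criteria of Ref. [1],
$$
\Psi^{(k)}=I(V;V')-\sum_{|\alpha|=k}I(X_\alpha;V').
$$
Each term $I(X_\alpha;V')$ is at least the average of $I(X_j;V')$ over $j\in\alpha$. By Eq. (10), the sum is therefore at least $c\binom NkN^{-2}I(V;V')$.

**Corollary.** *For fixed $k\ge3$ and all sufficiently large $N$, every nontrivial autonomous feature has $\Psi^{(k)}<0$.*

### D. Features that are not autonomous

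Let $r$ be the smallest multiple correlation coefficient between a position $X_j$ and the later state $Z'$. Then $r\ge\rho_-$, and $r=\rho$ for uncoupled walkers.

**Theorem 4.** *(a) As $N\to\infty$, uniformly over all features,*
$$
\Psi(V)\le\mathcal I-(r-o(1))\ln N. \tag{12}
$$
*(b) For the chain with $\gamma=0$, there is a noisy feature with*
$$
\Psi(V)\ge\mathcal I-\frac{1+\rho^2}2\ln N-O(\ln\ln N). \tag{13}
$$

The proof is in App. E. With Theorem 1, part (a) shows that the smallest deficit on the chain, over all features, is $\Theta(\ln N)$.

For uncoupled walkers, the coefficients in Eqs. (12) and (13) differ by $(1-\rho)^2/2$. At the times used in Sec. II, they are approximately $0.816$ and $0.833$. Both are below the autonomous coefficient $1$. Thus, for $\gamma=0$ and large $N$, a feature within a bounded distance of the optimum cannot be autonomous.

## V. Discussion

### A. Interpreting large values of $\Psi$

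On the chain, maximising $\Psi$ recovers the time-delayed mutual information up to a relative error $O(N^{-1}\ln N)$. By Eqs. (3) and (4), that information decreases as the springs stiffen. The negative response to coupling found at first order in Ref. [4] therefore persists for the optimal $\Psi$ per walker as $N\to\infty$, throughout $\theta+4\gamma<1$. Even an extensive value of $\Psi$ is not evidence of interaction.

Liardi *et al.* ask for a measure that responds to higher-order mechanisms and not to autonomy. In these models, the corollary shows that $\Psi^{(3)}$ meets the second requirement.

It does not meet the first, as a version of the parity example of Ref. [1] shows. Divide uncoupled walkers into groups of $k+1$ and record the product of the signs in each group. This feature is independent of any $k$ walkers, so $\Gamma=0$ and $\Psi^{(k)}$ grows linearly in $N$. By Theorem 3, it is not autonomous.

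### B. Relation to earlier work

The closest precedent for a logarithmic loss is due to Rassouli, Rosas and Gündüz [8, Corollary 1.2]. For components with finite alphabets $\mathcal X_j$, they obtain a variable that is independent of every component and leaves conditional entropy at most $\ln\sum_j|\mathcal X_j|$. For independent components with bounded alphabets, this yields a deficit of at most $2\ln N+O(1)$. That argument does not provide autonomy or a matching lower bound, and its estimate diverges for continuous positions.

The quadratic structure used in App. C has a geometric antecedent. Lytchak and Radeschi [9] showed that averaging over the compact leaves of a singular Riemannian foliation of a sphere preserves polynomials. Mendes and Radeschi [10] showed that the invariant quadratics form a Jordan algebra, and used the positivity of averaging to find invariant subspaces. We adapt these ideas to measurable features and prove what is needed directly.

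Pairwise independent Hadamard signs, the carré du champ identity [11] and stratified sampling are standard tools.

### C. Limitations

Autonomy here is exact and refers to one lag. We do not treat closure conditional on the whole history of a feature. Exact autonomy can also be fragile. Giving uncoupled walkers distinct restoring constants makes $\Lambda=N$, so the smallest autonomous deficit becomes linear in $N$.

Our constants are not uniform as $\rho_-\to0$ or $\rho_+\to1$. Finally, Theorem 4 does not determine the optimal coefficient over all features, and part (b) is proved only without coupling.

## VI. Conclusion

In a chain of Gaussian walkers with $\theta+4\gamma<1$, an autonomous feature can turn all but $\ln N+O(1)$ nats of the predictive information into causal emergence, and none can do better. Autonomy thus accounts for far larger values of $\Psi$ than the centre of mass suggests. It also rules out exact decoupling and, for large $N$, a positive third-order criterion. The main remaining question is the exact coefficient of $\ln N$ when autonomy is dropped.

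## References

[1] F. E. Rosas, P. A. M. Mediano, H. J. Jensen, A. K. Seth, A. B. Barrett, R. L. Carhart-Harris and D. Bor, *Reconciling emergences: An information-theoretic approach to identify causal emergence in multivariate data*, PLoS Comput. Biol. **16**, e1008289 (2020).

[2] N. Bertschinger, E. Olbrich, N. Ay and J. Jost, *Information and closure in systems theory*, Proc. 7th German Workshop on Artificial Life (2006).

[3] L. Barnett and A. K. Seth, *Dynamical independence: Discovering emergent macroscopic processes in complex dynamical systems*, Phys. Rev. E **108**, 014304 (2023).

[4] A. Liardi, M. I. Sas, G. Blackburne, W. J. Knottenbelt, P. A. M. Mediano and H. J. Jensen, *Simple physical systems as a reference for multivariate information dynamics*, arXiv:2504.10372.

[5] E. J. Couture, *Telling coordination from coincidence: a no-interaction twin for collective systems*, arXiv:2611.10367.

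[6] M. I. Sas, F. E. Rosas, H. Rajpal, D. Bor, H. J. Jensen and P. A. M. Mediano, *Improved estimators of causal emergence for large systems*, arXiv:2601.00013.

[7] D. McSharry, C. Kaplanis, F. E. Rosas and P. A. M. Mediano, *Learning diverse causally emergent representations from time series data*, NeurIPS **37** (2024).

[8] B. Rassouli, F. E. Rosas and D. Gündüz, *Data disclosure under perfect sample privacy*, arXiv:1904.01711.

[9] A. Lytchak and M. Radeschi, *Algebraic nature of singular Riemannian foliations in spheres*, arXiv:1504.04039.

[10] R. Mendes and M. Radeschi, *Singular Riemannian foliations and their quadratic basic polynomials*, arXiv:1611.02067.

[11] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014).

[12] S. Janson, *Gaussian Hilbert Spaces* (Cambridge University Press, 1997).

[13] D. Guo, S. Shamai and S. Verdú, *Mutual information and minimum mean-square error in Gaussian channels*, IEEE Trans. Inf. Theory **51**, 1261 (2005).

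## Appendix A: Gaussian background

### 1. Walkers and modes

Put $R=\operatorname{diag}(\rho_k)$. We have $X_j=\langle b_j,Z\rangle$, where
$$
b_{jk}=u_k(j)\sqrt{v_k(t)/\operatorname{Var}\Delta_j(t)},\qquad |b_j|=1.
$$
Define
$$
y_j=Rb_j,\quad r_j=|y_j|,\quad Y_j=\langle y_j,Z'\rangle,\quad W_j=Y_j/r_j,\quad H=\sum_jy_jy_j^{\mathsf T}.
$$
Then $W_j$ is standard normal, $X_j-Y_j$ is independent of $(Z',V')$, and $r=\min_jr_j$. All the variances in the formula for $b_{jk}$ lie in $[\sigma^2,C\sigma^2]$. Since the $u_k$ are orthonormal,
$$
c\,u_k(j)^2\le y_{jk}^2\le C\,u_k(j)^2,\qquad c\mathbb 1\preceq H\preceq C\mathbb 1,\qquad \sum_jb_jb_j^{\mathsf T}\preceq C\mathbb 1. \tag{A1}
$$
The vectors representing the $X_j'$ obey the same bounds, and $(Z,Z')$ is exchangeable. Every estimate of $I(X_j;V')$ derived from Eq. (A1) thus has a counterpart for $I(V;X_j')$.

### 2. Projections

Let $\Pi$ be an orthogonal projector of rank $d$. Since $\operatorname{Cov}(Z'|Z)=\mathbb 1-R^2$, we have $cd\le I(Z;\Pi Z')\le Cd$. Independence of $\Pi Z'$ and $(\mathbb 1-\Pi)Z'$ gives
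$$
\mathcal I\ge I(Z;\Pi Z')+I(Z;(\mathbb 1-\Pi)Z').
$$
Hence a feature that depends only on $\Pi Z$ satisfies
$$
I(V;V')\le\min\{Cd,\ \mathcal I-c(N-d)\}. \tag{A2}
$$
For the linear feature $V=\Pi Z$, the leakage is
$$
-\tfrac12\sum_j\ln(1-|\Pi y_j|^2)\ge\tfrac12\operatorname{tr}(H\Pi)\ge cd.
$$
With Eq. (A2), this proves $D\ge cN$.

### 3. Two standard tools

Let $h_n$ be the orthonormal Hermite polynomials for the standard normal density $\varphi$. Jointly Gaussian standard variables with correlation $s$ satisfy $\mathbb E[h_n(W)h_l(\widetilde W)]=\delta_{nl}s^n$. By Mehler's formula [12], the density of $\mathcal N(sw,1-s^2)$ relative to $\varphi$ is $\mathsf k_s(w)=\sum_ns^nh_n(w)h_n\in L^2(\varphi)$ for $|s|<1$, and
$$
\langle\mathsf k_s(w),\mathsf k_s(\tilde w)\rangle=\sum_ns^{2n}h_n(w)h_n(\tilde w)
=\frac1{\sqrt{1-s^4}}\exp\frac{2s^2w\tilde w-s^4(w^2+\tilde w^2)}{2(1-s^4)}. \tag{A3}
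$$

Next, let $\widetilde Z$ be drawn from the conditional law of $Z'$ given $V'$, independently of everything else given $V'$. Then $I(Z;Z'|V')$ is the relative entropy of $(Z,V',Z')$ with respect to $(Z,V',\widetilde Z)$. Suppose that a test, possibly randomised, accepts the first triple with probability $p$ and the second with probability at most $q$. Data processing gives
$$
I(Z;Z'|V')\ge p\ln(1/q)-\ln2. \tag{A4}
$$

## Appendix B: Features defined by symmetries

**Lemma 1.** *Let $G$ be a finite group of orthogonal matrices commuting with $R$, and let $\Pi$ be an orthogonal projector commuting with $R$ and $G$. The orbit $V=\{g\Pi Z:g\in G\}$ is autonomous. With $c_j(g)=\langle y_j,g\Pi y_j\rangle$ and $g$ uniform on $G$,*
$$
I(V;V')\ge I(Z;\Pi Z')-\ln|G|,\qquad I(X_j;V')\le\mathbb E_g\frac{c_j(g)}{1-c_j(g)}. \tag{B1}
$$

*Proof.* The process $\Pi Z\to\Pi Z'$ does not depend on the remaining coordinates, and its transition law commutes with $G$. The law of $V'$ given $Z$ therefore depends only on $V$. This proves autonomy and gives
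$$
I(V;V')=I(Z;V')\ge I(Z;\Pi Z')-\ln|G|.
$$

Mutual information is at most the corresponding $\chi^2$ divergence. Writing $\widetilde W_j=\langle y_j,\widetilde Z\rangle/r_j$, we obtain
$$
I(X_j;V')\le\mathbb E\big\|\mathbb E[\mathsf k_{r_j}(W_j)|V']\big\|^2-1
=\sum_{n\ge1}r_j^{2n}\,\mathbb E[h_n(W_j)h_n(\widetilde W_j)].
$$
We can take $\widetilde Z=g\Pi Z'+(\mathbb 1-\Pi)Z''$, with $g$ uniform and $Z''$ an independent standard Gaussian vector. Given $g$, the pair $(W_j,\widetilde W_j)$ is Gaussian with correlation $c_j(g)/r_j^2$. The sum is therefore $\mathbb E_g\sum_{n\ge1}c_j(g)^n$. ∎

**Proof of Eq. (1).** Work in the walker basis, with $\Pi=\mathbb 1$ and $G$ the cyclic shifts. Then $c_j(g)=\rho^2$ for the identity and $c_j(g)=0$ otherwise. The total leakage is at most $\rho^2/(1-\rho^2)=1/(\tau-1)$. ∎

**Proof of Theorem 1 and Eq. (11).** For $V_d$, let $\Pi$ project onto the first $d$ modes. Then $|G|\le2d$ and $c_j=\sum_{k\le d}(-1)^{a\cdot k}y_{jk}^2$. For uniform $a$, the signs have mean zero and are pairwise uncorrelated. Since $|c_j|\le\rho_+^2$,
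$$
I(X_j;V_d')\le\mathbb E\,c_j+\frac{\mathbb E\,c_j^2}{1-\rho_+^2}=\frac{\sum_{k\le d}y_{jk}^4}{1-\rho_+^2}. \tag{B2}
$$
Taking $d=N$, summing over $j$ and using Eq. (A1) proves Theorem 1.

On the chain, $u_k(j)^2\le2/N$, so Eq. (B2) is at most $Cd/N^2$. Its counterpart with the times exchanged bounds $\Gamma(V_d)$. Finally,
$$
\Psi(V_d)\ge cd-\ln(2d)-Cd/N,
$$
which is at least $cd/2$ once $d$ exceeds a constant. ∎

## Appendix C: Structure of autonomous features

All function spaces below refer to the standard Gaussian measure on $\mathbb R^N$, modulo null sets. Let $\mathcal H_n$ be the span of the product Hermite polynomials of total degree $n$.

The operator $Tf(z)=\mathbb E[f(Z')|Z=z]$ is self-adjoint and injective. Its eigenfunctions are the product Hermite polynomials, with eigenvalues $\prod_k\rho_k^{n_k}$. Each eigenspace is finite-dimensional.

**Lemma 2.** *For every autonomous feature there is a $\sigma$-algebra $\mathcal F$ on $\mathbb R^N$ such that $V$ determines every $\mathcal F$-measurable function of $Z$, and depends on $Z$ only through $\mathcal F$. The conditional expectation $P=\mathbb E[\,\cdot\,|\mathcal F]$ has the following properties.*

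1. *It commutes with $T$ and preserves each $\mathcal H_n$.*
2. *For any linear forms $\ell_1,\ell_2$, we have $\operatorname{Cov}\big(P(\ell_1^2),P(\ell_2^2)\big)\ge0$.*
3. *There is an orthogonal projector $\Pi$ such that $V$ depends only on $\Pi Z$, and $|\Pi z|^2$ is $\mathcal F$-measurable.*
4. *If the $\rho_k$ are distinct, then $\Pi$ projects onto a set of modes, and $z_k^2$ is $\mathcal F$-measurable for each of them.*

In particular, $\mathbb E[f(Z')|V']=(Pf)(Z')$.

*Proof.* **Construction of $\mathcal F$.** For bounded measurable $\psi$, put $K\psi(z)=\mathbb E[\psi(V)|Z=z]$. Let $\mathcal F$ be generated by the functions $TK\psi$. Autonomy says that
$$
TK\psi(Z)=\mathbb E[\psi(V')|Z,V]=\mathbb E[\psi(V')|V].
$$
Thus every bounded $\mathcal F$-measurable $f$ satisfies $f(Z)=\psi(V)$ almost surely, for some bounded $\psi$. It follows that $f=K\psi$, so $Tf$ is $\mathcal F$-measurable. Since $T$ is self-adjoint and preserves the range of $P$, it commutes with $P$.

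For any $\psi$, we now have $T(1-P)K\psi=(1-P)TK\psi=0$. Injectivity of $T$ gives $K\psi=PK\psi$, so the channel depends only on $\mathcal F$.

**Property 1.** The projection $P$ preserves the eigenspaces of $T$. It therefore maps polynomials to polynomials, and on polynomials it commutes with
$$
L=\ln T=\sum_ka_k(\partial_k^2-z_k\partial_k),\qquad a_k=-\ln\rho_k>0.
$$
An eigenspace may contain different degrees, so preservation of degree needs a further argument. Define
$$
[f,g]=\sum_ka_k\,\partial_kf\,\partial_kg=\tfrac12\big(L(fg)-fLg-gLf\big).
$$
Let $g$ be a polynomial and $f=Pg$. Both $f$ and $Lf$ are $\mathcal F$-measurable, so the last expression gives $P[f,g]=[f,f]$. In particular, $[f,f]$ is $\mathcal F$-measurable. Cauchy–Schwarz then gives $[f,f]\le[f,f]^{1/2}P\big([g,g]^{1/2}\big)$, and hence
$$
|\nabla Pg|\le C\,P|\nabla g|\quad\text{almost everywhere}. \tag{C1}
$$
Take $g=(1+|z|^2)^n$, for which $|\nabla g|\le2n\,g^{1-1/(2n)}$. Equation (C1) and Jensen's inequality give
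$$
|\nabla Pg|\le2nC\,(Pg)^{1-1/(2n)}.
$$
As $Pg\ge1$ is a polynomial, $(Pg)^{1/(2n)}$ is Lipschitz. Thus $Pg=O(1+|z|^{2n})$.

If $p$ is a polynomial of degree $n$, then $(Pp)^2\le P(p^2)$ is bounded by a multiple of $Pg$. So $Pp$ has degree at most $n$. Since $P$ is self-adjoint, it preserves each $\mathcal H_n$.

**Property 2.** By property 1, $P(\ell_1^2)=z^{\mathsf T}Az+\text{const}$ for a symmetric matrix $A$. This function is nonnegative, so $A\succeq0$. If $\ell_2=\langle w,z\rangle$, then
$$
\operatorname{Cov}\big(P(\ell_1^2),P(\ell_2^2)\big)=\operatorname{Cov}\big(P(\ell_1^2),\ell_2^2\big)=2w^{\mathsf T}Aw\ge0.
$$

**Property 3.** Let $\mathcal J$ be the linear space of symmetric matrices $A$ for which $z^{\mathsf T}Az$ is $\mathcal F$-measurable. For $f\in P\mathcal H_n$ with $n\ge1$, Gaussian integration by parts shows that the $\mathcal H_2$ component of $f^2$ has matrix
$$
A_f=\tfrac12\mathbb E\,\nabla^2(f^2)=\mathbb E[\nabla f\,\nabla f^{\mathsf T}].
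$$
Here $\nabla^2$ is the Hessian, and $\mathbb E[f\nabla^2f]=0$ by orthogonality to lower degrees. Property 1 gives $A_f\in\mathcal J$.

For $A\in\mathcal J$, the choice $f=z^{\mathsf T}Az-\operatorname{tr}A$ gives $A_f=4A^2$. So $\mathcal J$ is closed under squaring. By polarisation it is closed under $(A,B)\mapsto AB+BA$, and therefore contains all positive powers of its elements.

Let $E$ be the sum of the ranges of the positive semidefinite matrices $A_f$. Some finite sum of them has range $E$. The projector $\Pi$ onto $E$ is a polynomial without constant term in that sum, so $\Pi\in\mathcal J$.

Every $f$ above has its gradient in $E$, and thus depends only on $\Pi z$. Together with the constants, these functions span a dense subspace of $L^2(\mathcal F)$. This proves property 3.

**Property 4.** Every $A\in\mathcal J$ has range in $E$, since $4A^2$ is one of the $A_f$. The operator $T$ acts on $\mathcal J$ by $A\mapsto RAR$. Hence $R\Pi R\in\mathcal J$, which gives $RE\subseteq E$.

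If the $\rho_k$ are distinct, $E$ is therefore spanned by coordinate axes. The matrices $R^n\Pi R^n$, $n\ge0$, then span all diagonal matrices supported on those axes, by the Vandermonde determinant. ∎

## Appendix D: Bounds for autonomous features

Fix an autonomous feature and define the centred quadratics
$$
q_{ij}=\mathbb E[Y_iY_j|V']-\mathbb E[Y_iY_j],\qquad S=\sum_j\|q_{jj}\|^2,
$$
where $\|\cdot\|$ is the $L^2$ norm. By Lemma 2, $q_{ij}\in\mathcal H_2$ as a function of $Z'$. Since $X-Y$ is independent of $(Z',V')$, we also have
$$
\mathbb E[X_iX_j|V']=\mathbb E[X_iX_j]+q_{ij}. \tag{D1}
$$

### 1. Leakage controls $S$

Write $q=q_{jj}$, so that $\mathbb E[X_j^2|V']=1+q$. The Gaussian maximises entropy at a given second moment. Therefore
$$
I(X_j;V')\ge\tfrac12\mathbb E[q-\ln(1+q)]\ge\tfrac14\mathbb E\frac{q^2}{1+|q|}\ge\frac{\|q\|^4}{4(\|q\|^2+\mathbb E|q|^3)},
$$
where the last step is Cauchy–Schwarz and we may assume $q\ne0$.

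Gaussian hypercontractivity gives $\|f\|_p\le(p-1)^{n/2}\|f\|_2$ for $f\in\mathcal H_n$ and $p\ge2$ [12, Ch. 5]. Since $\|q\|^2\le\operatorname{Var}(Y_j^2)\le2$, it follows that $\mathbb E|q|^3\le8\|q\|^3\le12\|q\|^2$. Summing over $j$ gives
$$
\sum_jI(X_j;V')\ge S/52. \tag{D2}
$$

### 2. Single walkers control pairs

Apply property 2 to the linear forms $Y_i+Y_j$ and $Y_i-Y_j$. This gives
$$
0\le\langle q_{ii}+q_{jj}+2q_{ij},\ q_{ii}+q_{jj}-2q_{ij}\rangle=\|q_{ii}+q_{jj}\|^2-4\|q_{ij}\|^2.
$$
Moreover, $\|\sum_jq_{jj}\|^2\le\operatorname{Var}(Z'^{\mathsf T}HZ')=2\operatorname{tr}H^2\le CN$. Summing over $i$ and $j$, we obtain
$$
\sum_{i,j}\|q_{ij}\|^2\le\frac N2S+\frac12\Big\|\sum_jq_{jj}\Big\|^2\le CN(1+S). \tag{D3}
$$

### 3. Proof of Theorem 2

Let $B=\sum_jb_jy_j^{\mathsf T}$, which has bounded operator norm by Eq. (A1). Consider the overlaps
$$
U=Z^{\mathsf T}BZ'=\sum_jX_jY_j,\qquad \widetilde U=Z^{\mathsf T}B\widetilde Z.
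$$
We have $\mathbb EU=\sum_jr_j^2\ge cN$. Also, $\operatorname{Var}U\le CN$, because $U$ is a quadratic form of bounded norm in a $2N$-dimensional Gaussian vector with bounded covariance. By conditional independence and Eqs. (D1) and (D3),
$$
\mathbb E\widetilde U^2=\sum_{i,j}\mathbb E\big[\mathbb E[X_iX_j|V']\,\mathbb E[Y_iY_j|V']\big]
=\operatorname{tr}(BB^{\mathsf T})+\sum_{i,j}\|q_{ij}\|^2\le CN(1+S).
$$
Test whether the overlap exceeds $\frac12\mathbb EU$. By Chebyshev's inequality, $U$ passes with probability at least $1-C/N$, and $\widetilde U$ passes with probability at most $C(1+S)/N$. Equation (A4) yields
$$
I(Z;Z'|V')\ge\ln N-\ln(1+S)-C.
$$
Combining this with Eqs. (5) and (D2),
$$
D\ge\ln N+\frac S{52}-\ln(1+S)-C.
$$
The function $S/52-\ln(1+S)$ is bounded below, which proves Eq. (8).

Now suppose that the eigenvalues are distinct, and let $\mathcal K$ be the set of modes in property 4. For $k\in\mathcal K$, the functions $h_2(z_k)$ are orthonormal and $\mathcal F$-measurable, and $\langle q_{jj},h_2(z_k)\rangle=\sqrt2\,y_{jk}^2$. Bessel's inequality and Eq. (A1) give
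$$
S\ge c\sum_{k\in\mathcal K}\sum_ju_k(j)^4.
$$
By Eqs. (A2) and (D2), $D\ge c(N-|\mathcal K|)+S/52$. Since $\sum_ju_k(j)^4\le1$ for each omitted mode, we conclude that $D\ge c\Lambda$. ∎

### 4. Proof of Theorem 3

Let $d$ be the rank of the projector in property 3. If $d=0$, the feature is trivial. Otherwise, $f=(|\Pi z|^2-d)/\sqrt{2d}$ is $\mathcal F$-measurable and has unit norm, so
$$
\sqrt{NS}\ge\Big\|\sum_jq_{jj}\Big\|\ge\Big\langle\sum_jq_{jj},f\Big\rangle=\frac{2\operatorname{tr}(H\Pi)}{\sqrt{2d}}\ge c\sqrt d.
$$
Equations (A2) and (D2) now give
$$
I(V;V')\le Cd\le CN\sum_jI(X_j;V').
$$
Exchanging the times gives $d\le CN\sum_jI(V;X_j')\le CN^2\Gamma$. This proves Eq. (10). It also shows that a nontrivial autonomous feature has $\Gamma>0$ and strictly positive leakage, so the inequality in the corollary is strict. Equation (11) was proved in App. B. ∎

## Appendix E: General features

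Throughout, $Q(x)=\int_x^\infty\varphi$.

### 1. Proof of Theorem 4(a)

We may assume $D\le\ln N$, since $r<1$. The plan is to use the past configuration to locate an unusually large $W_j$ that $V'$ alone does not predict.

**Reconstruction.** The I–MMSE identity [13] states that, for a square-integrable vector $A$ and independent standard Gaussian noise $\xi$,
$$
I(A;\sqrt sA+\xi)=\frac12\int_0^s\mathbb E\big|A-\mathbb E[A|\sqrt uA+\xi]\big|^2\,du.
$$
The integrand is nonincreasing. Given $V'$, the vector $Z$ observes every coordinate of $Z'$ with signal-to-noise ratio at least $s=\rho_-^2/(1-\rho_-^2)$. Degrading this observation to ratio $s$ and applying the identity conditionally gives
$$
\mathbb E\big|Z'-\mathbb E[Z'|Z,V']\big|^2\le\frac2sI(Z;Z'|V').
$$
With $\widehat W_j=\mathbb E[W_j|Z,V']$, Eq. (A1) implies
$$
\sum_j\mathbb E(W_j-\widehat W_j)^2\le C\ln N. \tag{E1}
$$

**Heavy indices.** Fix $\varepsilon\in(0,1)$ and set
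$$
a=\sqrt{(1-\varepsilon)(1+r)\ln N},\quad \beta=Q\Big(a\sqrt{\tfrac{1-r}{1+r}}\Big),\quad \pi_*=\frac{e^2Q(a)}\beta,\quad n_0=NQ(a+2).
$$
Gaussian tail asymptotics give, uniformly for $r\in[\rho_-,\rho_+]$,
$$
\pi_*=N^{-(1-\varepsilon)r+o(1)},\qquad \beta n_0=N^{\varepsilon+o(1)}. \tag{E2}
$$
Let $\pi_j=\Pr(W_j>a|V')$, and call $j$ *heavy* if $\pi_j>\pi_*$.

By scaling $X_j$ and adding independent noise, we obtain $X_j^\circ=rW_j+\sqrt{1-r^2}\,\xi_j$, where $\xi_j$ is standard normal and independent of $(Z',V')$. Then $\Pr(X_j^\circ>a|V')\ge\beta\pi_j$, whereas $\Pr(X_j^\circ>a)=Q(a)$.

The binary relative entropy of $p$ with respect to $q$ is at least $p\ln(p/q)-p$, and hence at least $p$ when $p\ge e^2q$. By data processing,
$$
I(X_j;V')\ge\beta\,\mathbb E[\pi_j\mathbf 1_{\{j\text{ heavy}\}}]=\beta\Pr(W_j>a,\ j\text{ heavy}). \tag{E3}
$$

**Counting.** Define
$$
n_1=\#\{j:W_j>a+2\},\quad n_2=\#\{j\text{ heavy}:W_j>a\},\quad n_3=\#\{j:|W_j-\widehat W_j|\ge1\}.
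$$
Equations (E1)–(E3) give $\mathbb En_2\le\beta^{-1}\ln N=o(n_0)$ and $\mathbb En_3=o(n_0)$. Also, $\mathbb En_1=n_0\to\infty$.

The correlation matrix $\Sigma$ of $W$ has norm at most $C$ by Eq. (A1). Schur's inequality for entrywise products of positive semidefinite matrices gives the same bound for every entrywise power of $\Sigma$. If $\hat f_n$ are the Hermite coefficients of $\mathbf 1_{(a+2,\infty)}$, then
$$
\operatorname{Var}n_1=\sum_{n\ge1}\hat f_n^2\sum_{i,j}(\Sigma_{ij})^n\le CNQ(a+2)=Cn_0.
$$
Thus $n_1/n_0\to1$ and $(n_2+n_3)/n_0\to0$ in probability.

**The test.** The set $\mathcal A=\{j\text{ not heavy}:\widehat W_j>a+1\}$ is a function of $(Z,V')$. Given a candidate future $z$, choose $J$ uniformly from $\mathcal A$ and accept if $\langle y_J,z\rangle/r_J>a$. Reject if $\mathcal A$ is empty.

The set has at least $n_1-n_2-n_3$ elements, and at most $n_3$ of them have $W_j\le a$. The test therefore accepts $Z'$ with probability $1-o(1)$. It accepts $\widetilde Z$ with probability at most $\pi_*$, because $J$ is not heavy. Equations (A4) and (E2) give
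$$
D\ge\big((1-\varepsilon)r-o(1)\big)\ln N.
$$
All estimates are uniform in the feature, and $\varepsilon$ is arbitrary. ∎

### 2. Proof of Theorem 4(b)

Since $\gamma=0$, we can work in the walker basis, where $Z=X$. Let $m$ be the smallest power of two that is at least $(N\ln N)^{(1+\rho^2)/2}$. For large $N$, we have $m\le N$.

Split the walkers into blocks of size $m$, with $d<m$ left over. Label each block by the group $G$ of binary vectors of length $\log_2m$. Let $G$ act on all blocks simultaneously by translating labels. On the leftover walkers, let it act by the sign patterns of Eq. (6) in the cosine basis of $\mathbb R^d$. By Lemma 1, the orbit $\mathcal O$ of $Z$ satisfies
$$
I(\mathcal O;\mathcal O')\ge\mathcal I-\ln m. \tag{E4}
$$
We reduce its leakage by hiding a little more information.

**Construction.** Divide the line into $m$ intervals, called cells, of equal Gaussian probability. Let $x(\ell,w)$ be the point at conditional quantile $w\in(0,1)$ in cell $\ell$. In each block, independently draw:

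- a partition of the labels, distributed as the partition obtained by assigning them independent uniform cells and grouping those that share a cell;
- a uniform bijection $f$ from labels to cells;
- independent uniform offsets $w_i$, one for each label.

Draw standard Gaussian values for the leftover walkers. Let $V$ record all these data.

Next draw one uniform $\omega\in[0,1)$, common to all blocks. For each class $\{i_0<\dots<i_{n-1}\}$ of a partition, put every member $i$ at $x\big(f(i_{\lfloor n\omega\rfloor}),w_i\big)$.

For fixed $\omega$ and fixed partitions, the classes in each block occupy uniformly random distinct cells. The cells of the walkers are therefore independent and uniform, and the configuration is standard Gaussian. Apply an independent uniform element of $G$ to it, and call the result $Z$. Our feature is the conditional law of $V$ given $Z$.

**Self-prediction.** Let $n_*$ be the largest class size. A union bound over cells gives $\Pr(n_*\ge n)\le N/n!$, so $\mathbb En_*=O(\ln N)$.

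Given $V$, the orbit $\mathcal O$ is determined by $(\lfloor n\omega\rfloor)_{n\le n_*}$, which takes at most $n_*^2$ values. Its conditional entropy is thus at most $2\ln\mathbb En_*=O(\ln\ln N)$. Replacing $\mathcal O$ by $V$ in a mutual information costs at most this entropy. Doing so at both times in Eq. (E4) gives
$$
I(V;V')\ge\mathcal I-\ln m-O(\ln\ln N). \tag{E5}
$$

**Leakage.** Given $V'$, the leftover coordinates are uniform on their orbit. Equation (B2) bounds their total leakage by a constant.

For a walker $j$ in a full block, let $B(i)$ denote the class of label $i$ in that block, and write $\mathsf k=\mathsf k_\rho$. The conditional density of $X_j$ given $V'$, relative to $\varphi$, is
$$
\frac1m\sum_iF_i,\qquad F_i=\frac1{|B(i)|}\sum_{\ell\in f(B(i))}\mathsf k\big(x(\ell,w_i)\big).
$$
Given the partition and $f$, the $F_i$ are independent. Each cell receives total weight exactly $1/m$, so the mean of this density is the constant function $1$.

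Let $s_\ell^2$ be the variance, in $L^2(\varphi)$, of $\mathsf k(W)$ for a standard normal $W$ conditioned on cell $\ell$. The variance of an average is at most the average of the variances. The $\chi^2$ bound therefore gives
$$
I(X_j;V')\le\frac1{m^2}\,\mathbb E\sum_i\frac1{|B(i)|}\sum_{\ell\in f(B(i))}s_\ell^2=\frac1{m^2}\sum_\ell s_\ell^2. \tag{E6}
$$

Put $\kappa=\rho^2/(1+\rho^2)<\frac12$. Equation (A3) and its mixed derivative on the diagonal give
$$
\|\mathsf k(w)\|^2\le Ce^{\kappa w^2},\qquad \|\partial_w\mathsf k(w)\|^2\le C(1+w^2)e^{\kappa w^2}.
$$
By symmetry, it suffices to consider the positive cells, numbered from the right.

On cell $\ell\ge2$, we have $Q(w)\ge(\ell-1)/m$. The bound $Q(w)\le e^{-w^2/2}$ gives $w^2\le2\ln m$. The bound $\varphi(w)\ge cQ(w)$ shows that the width of the cell is at most $C/(\ell-1)$. Hence
$$
s_\ell^2\le C(\ell-1)^{-2}m^{2\kappa}\ln m.
$$

The first cell is $(a,\infty)$, where $Q(a)=1/m$. Since $Q(w)e^{w^2/2}$ decreases for $w\ge0$, the variable $(W^2-a^2)/2$ on this cell is stochastically dominated by a unit exponential. So
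$$
s_1^2\le\frac{Ce^{\kappa a^2}}{1-2\kappa}\le Cm^{2\kappa}.
$$

Summing Eq. (E6) over the walkers in full blocks, their total leakage is at most
$$
CNm^{2\kappa-2}\ln m=CNm^{-2/(1+\rho^2)}\ln m=O(1).
$$
Together with Eq. (E5) and the choice of $m$, this proves Eq. (13). ∎
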